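# Performance of Double-Integrator Networks over Non-Normal Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the $\mathcal H_2$ performance of a double-integrator network over a directed graph with that of an undirected counterpart. Oral, Mallada and Gayme made this comparison for normal Laplacians. We treat every digraph with a globally reachable node, assuming that relative position feedback is present. The counterpart is defined by a Lyapunov equation, may have negative weights, and is the Hermitian part of the Laplacian in the normal case. When both networks are stable and the output weight commutes with the counterpart, we give an exact formula for the performance gap that requires no Jordan decomposition. It shows that, below a sharp gain threshold, the directed network has no larger position deviation from the average than its counterpart. In a smaller range of gains, which does not depend on the graph, the order is reversed for velocities. Finally, for weight-balanced digraphs below the corresponding threshold, we give a tight bound on position based performance in terms of the Hermitian part, for all disagreement outputs and all input covariances.

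**Index Terms.** $\mathcal H_2$ norm, directed graph, non-normal Laplacian, effective resistance.

## I. Introduction

Networks that reach consensus can differ widely in how well they reject disturbances. A standard measure of this ability is an $\mathcal H_2$ norm, which for undirected graphs can be evaluated from the Laplacian spectrum [3]. For single integrators over directed graphs, normal Laplacians were treated in [4], and bounds through the Hermitian part of the state matrix were given in [5]. The single-integrator Lyapunov equation also defines a directed effective resistance [6], [7], and Fitch [8] constructed an undirected graph that preserves it.

Less is known for double integrators, whose state matrix does not have a Hurwitz Hermitian part. The closest work is that of Oral, Mallada and Gayme [1], [2]. They evaluate quadratic metrics over arbitrary digraphs from the Jordan chains of the Laplacian $L$, and use the result to determine when directionality helps. For *normal* $L$, the directed network has no worse position based performance than the network with Laplacian $(L+L^\top)/2$ if the relative position gain is below an explicit threshold [1, Theorem 6]. Its velocity based performance is never better [1, Theorem 7]. The proofs need orthogonal eigenvectors, which excludes all unbalanced digraphs, including the predecessor-following platoon, and many balanced ones.

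We remove the normality assumption. With relative position feedback present, our contributions are the following.

1. We give an exact formula for the gap between a stable directed network and its stable undirected counterpart, for output weights that commute with the counterpart (Theorem 1).
2. We use this formula to compare the two networks on a class of metrics that includes the deviation from the average.
   - The position threshold of [1], evaluated at the smallest nontrivial eigenvalue of the counterpart, is valid for every digraph and cannot be raised (Theorem 2).
   - The velocity comparison holds for every digraph under a condition on the gains alone. It can fail without that condition (Theorem 3 and Remark 3).
3. We treat position based metrics with general outputs. Under a stronger gain condition the comparison holds within a factor of two, and we determine exactly for which gains the factor can be removed (Theorem 4). Under a threshold condition on the Hermitian part, we also bound performance for every input covariance (Theorem 5).

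The counterpart is Fitch's symmetrization [8], shifted to account for absolute position feedback. It agrees with the counterpart of [1] for normal $L$. It splits the closed loop into a diagonal part and a skew-symmetric part, and this splitting takes the place of orthogonal diagonalization. One consequence is a bound on double-integrator performance by directed effective resistances. The use of these resistances in performance analysis was listed as open in [1].

Section II defines the models, and Section III derives the splitting. Section IV proves the exact formula, which Section V applies to directionality. Section VI treats general metrics, and Section VII concludes.

## II. System Models and Performance Metrics

### A. Double-Integrator Networks

Let $L$ be the Laplacian of a digraph on $n\ge2$ nodes, with nonnegative weights and a globally reachable node. All digraphs below are of this kind. We study

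$$
\ddot{\mathbf x}+(k_dI+\gamma_dL)\dot{\mathbf x}+(k_pI+\gamma_pL)\mathbf x=\mathbf w, \tag{1}
$$

with the position output $\mathbf y=C\mathbf x$ or the velocity output $\mathbf y=C\dot{\mathbf x}$, where $C$ is real.

**Assumption 1.** The gains are nonnegative, $\gamma_p>0$, $k_d+\gamma_d>0$, and $C\mathbf 1=0$.

Put $m=n-1$, and let the rows of $Q\in\mathbb R^{m\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. The reduced Laplacian $\bar L=QLQ^\top$ satisfies $QL=\bar LQ$. Its eigenvalues are the nonzero eigenvalues of $L$, which have positive real parts [4], [6]. Define

$$
K=k_pI+\gamma_p\bar L,\qquad D=k_dI+\gamma_d\bar L,\qquad H(s)=(s^2I+sD+K)^{-1}.
$$

The transfer function from $\mathbf w$ to $\mathbf y$ is $T(s)=r(s)CQ^\top H(s)Q$, with $r(s)=1$ for positions and $r(s)=s$ for velocities. We call the network *stable* if $H$ has no poles in $\operatorname{Re}s\ge0$.

### B. Performance Metrics

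As in [1], let $P=\|\mathbf y\|_{\mathcal L_2}^2$ for zero initial state and the input $\mathbf w_0\delta(t)$, and put $\Sigma_0=E[\mathbf w_0\mathbf w_0^\top]$. If $\Sigma_0=I$, then $E[P]=\|T\|^2$, where $\|\cdot\|$ is the $\mathcal H_2$ norm. The choice $C=I-\frac1n\mathbf 1\mathbf 1^\top$ gives the deviation from the average, $P_{dav}$, for which we always take $\Sigma_0=I$.

Let $M=QC^\top CQ^\top$. For a stable network, let $F(t)$ be the impulse response of $H$, and set

$$
X=\int_0^\infty FF^\top dt,\qquad V=\int_0^\infty\dot F\dot F^\top dt,\qquad W=\int_0^\infty\dot FF^\top dt.
$$

Then $\|T\|^2$ equals $\operatorname{tr}(MX)$ for positions and $\operatorname{tr}(MV)$ for velocities. Integrating the derivatives of $FF^\top$, $\dot FF^\top$ and $\dot F\dot F^\top$, with $F(0)=0$ and $\dot F(0)=I$, gives

$$
W^\top=-W,\qquad V=DW+KX,\qquad DV+VD^\top-KW+WK^\top=I. \tag{2}
$$

### C. Undirected Counterparts

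**Definition 1.** Let $Y\succ0$ be the unique solution of $KY+YK^\top=I$. The *undirected counterpart* of $L$ is

$$
L'=Q^\top\bar L'Q,\qquad \bar L'=\gamma_p^{-1}\left(\tfrac12Y^{-1}-k_pI\right).
$$

The matrix $L'$ is symmetric with zero row sums. It is therefore the Laplacian of an undirected graph, possibly with negative weights and with edges absent from the original graph. Primes will denote quantities of the network (1) with $L'$ in place of $L$.

Let $\ell_1\le\dots\le\ell_m$ be the eigenvalues of $\bar L'$, with orthonormal eigenvectors $u_k$. Let $\eta_1\le\dots\le\eta_m$ be the eigenvalues of $S=(\bar L+\bar L^\top)/2$. For $k_p=0$, Definition 1 and the decomposition in the next lemma are those of [8].

**Lemma 1.** *We have $\bar L=\bar L'+JY^{-1}$ with $J$ real and skew-symmetric, and $\ell_1\ge\eta_1$. If $L$ is normal, then $L'=(L+L^\top)/2$.*

*Proof.* The matrix $J=(\bar L-\bar L')Y=(KY-\frac12I)/\gamma_p$ is skew-symmetric by the definition of $Y$. Since $u_1$ is an eigenvector of $Y$, we get $\ell_1=u_1^\top\bar Lu_1=u_1^\top Su_1\ge\eta_1$. If $L$ is normal, then $L^\top\mathbf 1=0$, so $L=Q^\top\bar LQ$ and $K$ is normal. Hence $Y=(K+K^\top)^{-1}$ and $\bar L'=S$. ∎

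**Definition 2.** The output matrix $C$ is *modal* if $M$ commutes with $\bar L'$. We then choose the $u_k$ so that $Mu_k=\mu_ku_k$.

The metric $P_{dav}$ is always modal, with $\mu_k=1$.

## III. Decomposition of the Closed-loop Dynamics

From now on, entries of $m\times m$ matrices refer to the basis $u_1,\dots,u_m$. Define

$$
\alpha_k=k_p+\gamma_p\ell_k,\qquad \phi_k=k_d+\gamma_d\ell_k,\qquad \psi_k=\gamma_d\phi_k-\gamma_p,
$$

$$
p_k(s)=s^2+\phi_ks+\alpha_k,\qquad f(s)=\gamma_p+\gamma_ds,\qquad \chi=\gamma_p^2-k_d\gamma_p\gamma_d+k_p\gamma_d^2 .
$$

The constant $\chi$ depends only on the gains, and

$$
\gamma_d^2\alpha_k=\gamma_p\psi_k+\chi . \tag{3}
$$

We have $Y=\operatorname{diag}(1/(2\alpha_k))$, so $\alpha_k>0$, and $H'=\operatorname{diag}(1/p_k)$. Lemma 1 gives $H^{-1}=H'^{-1}+fJY^{-1}$, that is,

$$
Z:=\frac{H^{-1}Y}{f}=\operatorname{diag}\Big(\frac{p_k}{2\alpha_kf}\Big)+J. \tag{4}
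$$

### A. Stability

Conditions like the following one, with other notions of algebraic connectivity, are known in second-order consensus [9].

**Proposition 1.** *If $\psi_1\ge0$, then the network and its counterpart are stable. Moreover, $\chi\le0$ implies $\gamma_p\psi_1\ge\chi$, and $\gamma_p\psi_1\ge\chi$ implies $\psi_1>0$.*

*Proof.* If $\psi_1\ge0$, then $\psi_k\ge0$ and $\phi_k>0$ for all $k$, so the counterpart is stable. For $s=\zeta+\mathbf j\omega$ with $\zeta\ge0$, where $\mathbf j^2=-1$,

$$
\operatorname{Re}(p_k\bar f)=\gamma_p\alpha_k+\psi_k\omega^2+(\gamma_p+\gamma_d\phi_k)\zeta^2+(\gamma_p\phi_k+\gamma_d\alpha_k+\gamma_d|s|^2)\zeta>0 .
$$

Thus $Z+Z^*\succ0$ by (4), and $H$ has no pole at $s$.

If $\chi\le0$, then $\gamma_d>0$, and (3) gives $\gamma_p\psi_1>0\ge\chi$. If $\chi>0$, the last implication is immediate. ∎

### B. Balance Relations

For $s=\mathbf j\omega$, equation (4) gives $Z+Z^*=R:=\operatorname{diag}(\rho_k)$, where, by (3),

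$$
\rho_k=\frac{\operatorname{Re}(p_k/f)}{\alpha_k}=\frac{\gamma_p\alpha_k+\psi_k\omega^2}{\alpha_k|f|^2}=\frac1{\gamma_p}\Big(1-\frac{\chi\omega^2}{\alpha_k|f|^2}\Big). \tag{5}
$$

**Lemma 2.** *Suppose that both networks are stable, and let $\Delta=H-H'$. On the imaginary axis,*

$$
HRH^*=\frac{HY}{\bar f}+\frac{YH^*}{f}, \tag{6}
$$

$$
\sum_l\rho_l|\Delta_{kl}|^2=-\frac1{\alpha_k}\operatorname{Re}\frac{p_k\Delta_{kk}}{f\,\bar p_k}. \tag{7}
$$

*In addition, for each $k$, row $k$ and column $k$ of the array $e_{kl}=\alpha_k^2\rho_k\rho_l|\Delta_{kl}|^2$ have the same sum.*

*Proof.* Multiply $R=Z+Z^*$ by $H$ on the left and $H^*$ on the right to get (6). Its diagonal entries are

$$
\sum_l\rho_l|H_{kl}|^2=\alpha_k^{-1}\operatorname{Re}(H_{kk}/\bar f). \tag{8}
$$

Subtracting the same identity for $H'$ gives

$$
\sum_l\rho_l|\Delta_{kl}|^2+2\rho_k\operatorname{Re}(\Delta_{kk}/\bar p_k)=\alpha_k^{-1}\operatorname{Re}(\Delta_{kk}/\bar f).
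$$

Since $2\alpha_k\rho_k=p_k/f+\bar p_k/\bar f$, this is (7).

Next, $Z^{-*}RZ^{-1}=Z^{-1}+Z^{-*}$ and $(Z^{-1})_{lk}=2f\alpha_lH_{lk}$. Taking diagonal entries,

$$
\sum_l\alpha_l^2\rho_l|H_{lk}|^2=\alpha_k\operatorname{Re}(H_{kk}/\bar f).
$$

Together with (8), this shows that row $k$ and column $k$ of the array $\alpha_k^2\rho_k\rho_l|H_{kl}|^2$ both sum to $\alpha_k\rho_k\operatorname{Re}(H_{kk}/\bar f)$. That array agrees with $e_{kl}$ off the diagonal. ∎

## IV. Performance over Arbitrary Digraphs

We now write the performance gap as a weighted sum of squares. The weights depend only on the frequency, the gains and the spectrum of the counterpart.

**Theorem 1 (Exact Performance Gap).** *Suppose that the network and its counterpart are stable and that $C$ is modal. Then*

$$
\|T'\|^2-\|T\|^2=\sum_{k,l=1}^m\frac{\mu_k}{2\pi}\int_{-\infty}^{\infty}\nu_{kl}(\omega)\,|\Delta_{kl}(\mathbf j\omega)|^2\,d\omega, \tag{9}
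$$

*where $\nu_{kl}=N_k\rho_l-|r|^2$ and*

$$
N_k=\begin{cases}\gamma_p+(\psi_k\alpha_k+\gamma_p\omega^2)/\phi_k^2 & \text{for positions},\\[2pt] \alpha_k\big((\gamma_d\phi_k+\gamma_p)\omega^2-\gamma_p\alpha_k\big)/\phi_k^2 & \text{for velocities}.\end{cases}
$$

*In particular,*

$$
\nu_{kk}=\frac{\gamma_p\psi_k|p_k|^2}{\alpha_k\phi_k^2|f|^2}\ \text{ for positions},\qquad \nu_{kk}=-\frac{\gamma_p^2|p_k|^2}{\phi_k^2|f|^2}\ \text{ for velocities}. \tag{10}
$$

**Remark 1.** If $L$ is normal, then $H$ commutes with $\bar L'$, so $\Delta_{kl}=0$ unless $\ell_k=\ell_l$. Replacing $M$ by its block-diagonal part on the eigenspaces of $\bar L'$ then changes neither norm. Hence (9) covers every $C$ and involves only the weights (10). Their signs are the criteria of [1, Lemma 5 and Theorems 6–7].

*Proof of Theorem 1.* By Parseval's identity, the left side of (9) equals $\sum_k\frac{\mu_k}{2\pi}\int G_k\,d\omega$, where

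$$
G_k=|r|^2\Big(|p_k|^{-2}-\sum_l|H_{kl}|^2\Big)=-|r|^2\Big(\sum_l|\Delta_{kl}|^2+2\operatorname{Re}\frac{\Delta_{kk}}{\bar p_k}\Big).
$$

Using (7),

$$
\sum_l\nu_{kl}|\Delta_{kl}|^2-G_k=\operatorname{Re}\left[\frac{\Delta_{kk}}{\alpha_kf}\cdot\frac{2\alpha_k|r|^2f-N_kp_k}{\bar p_k}\right]. \tag{11}
$$

We show that the right side integrates to zero. Extend it to complex $s$ by writing $\omega^2=-s^2$, $|r|^2=r(s)r(-s)$ and $\bar p_k=p_k(-s)$. Modulo the polynomial $p_k(-s)$, we have

$$
s(\phi_k-s)\equiv\alpha_k,\qquad p_k(s)\equiv2\phi_ks .
$$

For positions this gives $\phi_kN_k\equiv\gamma_p(\phi_k-s)+\gamma_d\alpha_k$, and so $N_kp_k\equiv2\alpha_kf$. For velocities it gives $\phi_kN_k\equiv-\alpha_ksf$, and so $N_kp_k\equiv-2\alpha_ks^2f$. In both cases the second fraction in (11) is a polynomial of degree at most two.

Also, $\Delta/f=-HJY^{-1}H'$ is analytic in $\operatorname{Re}s\ge0$ and is $O(|s|^{-4})$. The bracket in (11) is therefore analytic there and is $O(|s|^{-2})$. By Cauchy's theorem, its integral along the imaginary axis vanishes, which proves (9).

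Finally, (10) follows by expanding $N_k\rho_k-|r|^2$, using $|p_k|^2=(\alpha_k-\omega^2)^2+\phi_k^2\omega^2$. ∎

## V. The Role of Communication Directionality

The off-diagonal weights in (9) need not have the signs of the diagonal ones. We handle them with the balance of row and column sums in Lemma 2. If $\psi_1\ge0$, then every $\rho_k$ is positive and $e_{kl}\ge0$. With $a_k=\mu_k/(\alpha_k^2\rho_k)$, the definition of $\nu_{kl}$ gives

$$
\sum_{k,l}\mu_k\nu_{kl}|\Delta_{kl}|^2=\sum_{k,l}\mu_k\nu_{kk}\frac{\rho_l}{\rho_k}|\Delta_{kl}|^2+|r|^2\sum_{k,l}e_{kl}\,a_k\Big(\frac1{\rho_k}-\frac1{\rho_l}\Big). \tag{12}
$$

We also note that $T=T'$ exactly when all the functions $\mu_k\Delta_{kl}$ vanish. For $P_{dav}$, this means that $\bar L$ is symmetric.

### A. Position based Performance

**Theorem 2 (Position based Performance without Normality).** *Consider the position output with modal $C$.*

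1. *If $\gamma_p\le\gamma_d(k_d+\gamma_d\ell_1)$ and $\mu_k/\alpha_k^2$ is nonincreasing in $k$, as it is for $P_{dav}$, then $\|T\|^2\le\|T'\|^2$.*
2. *If $\gamma_p\psi_1\ge\chi$, then $\|T\|^2\le\|T'\|^2$ with no condition on the $\mu_k$. This applies to every digraph when $\chi\le0$.*
3. *If $\gamma_d=0$, the directed network is stable, and $\sqrt{\alpha_m}-\sqrt{\alpha_1}\le k_d$, then $\|T\|^2\ge\|T'\|^2$.*

*In Items 2 and 3 the inequality is strict unless $T=T'$. The same holds in Item 1 if its gain condition is strict.*

*Proof.* Both networks are stable, by Proposition 1 in Items 1 and 2, and by hypothesis and $\phi_k=k_d>0$ in Item 3. By (5),

$$
\nu_{kl}=\frac{(\psi_k\alpha_k+\gamma_p\omega^2)(\psi_l\omega^2+\gamma_p\alpha_l)-\chi\phi_k^2\omega^2}{\alpha_l\phi_k^2|f|^2}. \tag{13}
$$

We begin with Item 2, where all $\psi_k$ are positive. If $\chi\le0$, then (13) is positive. If $\chi>0$, the Cauchy–Schwarz inequality bounds the product in the numerator from below by

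$$
\omega^2\big(\sqrt{\psi_k\psi_l\alpha_k}+\gamma_p\sqrt{\alpha_l}\big)^2 .
$$

From (3) and $\gamma_p\psi_l\ge\chi$ we get $\gamma_d^2\alpha_k\psi_l>\psi_k\chi$ and $\gamma_d^2\alpha_l>\chi$. Hence

$$
\sqrt{\psi_k\psi_l\alpha_k}+\gamma_p\sqrt{\alpha_l}>\sqrt\chi\,(\psi_k+\gamma_p)/\gamma_d=\sqrt\chi\,\phi_k .
$$

So (13) is again positive, and Theorem 1 proves Item 2.

For Item 1, we may now assume $\chi>0$. By (5), $1/\rho_k$ is nonincreasing in $k$, and therefore so is $a_k$. The last sum in (12) is nonnegative by Lemma 3 in the Appendix. The preceding sum has nonnegative terms by (10), and $\nu_{kk}>0$ if $\psi_1>0$. Theorem 1 gives the claim.

In Item 3, we have $\psi_k=-\gamma_p$ and $\chi=\gamma_p^2$, so (13) becomes

$$
\alpha_lk_d^2\,\nu_{kl}=\big[(\sqrt{\alpha_k}-\sqrt{\alpha_l})^2-k_d^2\big]\omega^2-\big(\omega^2-\sqrt{\alpha_k\alpha_l}\big)^2 .
$$

This is negative for all but finitely many $\omega$. ∎

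**Remark 2.** The threshold in Item 1 cannot be raised, for any $n\ge3$ and any prescribed $\ell_1=\ell>0$. Take the complete graph with weights $\ell/n$. Add a small $\varepsilon>0$ to the weights around one triangle, and subtract it from the reverse edges. The resulting Laplacian is normal and not symmetric, and $\ell_k=\eta_k=\ell$ for all $k$. The network is stable for small $\varepsilon$. If $\gamma_p>\gamma_d(k_d+\gamma_d\ell)$, then (9) and (10) give $\|T\|^2>\|T'\|^2$ for $P_{dav}$.

### B. Velocity based Performance

**Theorem 3 (Velocity based Performance without Normality).** *Consider the velocity output with modal $C$. Suppose that $\chi\le0$ and that $\mu_k/\alpha_k$ is nonincreasing, as it is for $P_{dav}$. Then $\|T\|^2\ge\|T'\|^2$, with strict inequality unless $T=T'$.*

*Proof.* Proposition 1 gives stability and $\psi_1>0$. By (5), $\alpha_k\rho_k$ is positive and nondecreasing, so $a_k$ is nonincreasing. Since $\chi\le0$, the sequence $-1/\rho_k$ is also nonincreasing. By Lemma 3, the last sum in (12) is nonpositive. The result follows from Theorem 1, because $\nu_{kk}<0$. ∎

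Thus, when $\chi\le0$, the trade-off between position and velocity found in [1] holds for $P_{dav}$ on every digraph.

**Remark 3.** Some restriction on the gains is necessary, in contrast to the normal case. Let $L$ be weight-balanced and not normal, fix $k_p,\gamma_d>0$ and $k_d\ge0$, and let $\gamma_p\to0$. Then $Y\to I/(2k_p)$, so the identity $\bar LY+Y\bar L^\top=2\bar L'Y$ gives $\bar L'\to S$.

Put $D_s=k_dI+\gamma_dS\succ0$. The limiting network is stable, since $K=k_pI$ and $D+D^\top\succ0$. By (2), it satisfies $DV+VD^\top=I$. Hence $\operatorname{tr}V=2\operatorname{tr}(VD_sV)$, and

$$
\tfrac12\operatorname{tr}D_s^{-1}-\operatorname{tr}V=2\big\|D_s^{1/2}\big(V-\tfrac12D_s^{-1}\big)\big\|_F^2 .
$$

The right side is positive, because $V=\frac12D_s^{-1}$ would force $D$ to be normal. This is the first-order comparison, cf. [5]. By continuity, the directed network has strictly *smaller* velocity based $E[P_{dav}]$ for small $\gamma_p>0$.

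### C. Example: Predecessor Following vs. Bi-directional Feedback

Let $k_p=0$, and let each node $i\ge2$ follow node $i-1$ with unit weight. Here $\bar L$ is similar to a single Jordan block. Let $\Gamma\mathbf x=(x_2-x_1,\dots,x_n-x_{n-1})^\top$, and let $G$ have ones on the diagonal and $-1$ on the subdiagonal. Then $\Gamma L=G\Gamma$ and $G+G^\top=\Gamma\Gamma^\top$. Consequently,

$$
\gamma_pY=(Q\Gamma^\top\Gamma Q^\top)^{-1},\qquad L'=\tfrac12\Gamma^\top\Gamma .
$$

The counterpart is the bi-directional path with weights $1/2$, in agreement with the path resistances of [7]. Its eigenvalues are $\ell_k=1-\cos(k\pi/n)$.

For $n\ge3$, predecessor following has strictly smaller position based $E[P_{dav}]$ than this path whenever

$$
\gamma_p<\gamma_dk_d+\gamma_d^2\big(1-\cos(\pi/n)\big).
$$

If $\gamma_p\le\gamma_dk_d$, this holds for all $n\ge3$, and its velocity based $E[P_{dav}]$ is strictly larger.

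## VI. General Performance Metrics

This section concerns the position output, with $C$ no longer required to be modal.

### A. Arbitrary Output Matrices

**Theorem 4 (Comparison for All Outputs).**

1. *If $\gamma_p\psi_1\ge\chi$, then $\|T\|^2\le2\|T'\|^2$ for every $C$.*
2. *Fix $n\ge3$ and gains with $\gamma_d>0$. The inequality $\|T\|^2\le\|T'\|^2$ holds for every $C$ and every $n$-node digraph with $\gamma_p\psi_1\ge\chi$ if and only if $\chi=0$.*

*Proof.* Suppose that $\gamma_p\psi_1\ge\chi$, so that $\psi_1>0$ and $\gamma_d>0$. Put

$$
\kappa=\gamma_p/\gamma_d,\qquad \theta=1-\max(\chi,0)/(\gamma_d^2\alpha_1).
$$

Then $\theta\ge\frac12$ by (3), and $\gamma_pR\succeq\theta I$ by (5). Integrating (6) and using Cauchy's formula gives

$$
\theta X\preceq\kappa\big(H(\kappa)Y+YH(\kappa)^\top\big).
$$

At $s=\kappa$, (4) reads $Z=Z'+J$ with $Z'$ positive and diagonal. Therefore

$$
Z'^{-1}-\tfrac12(Z^{-1}+Z^{-\top})=(Z'^{-1}-Z^{-1})^\top Z'(Z'^{-1}-Z^{-1})\succeq0 .
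$$

Since $HY=YZ^{-1}Y/f$ and $X'=\operatorname{diag}(1/(2\alpha_k\phi_k))$, we obtain

$$
\theta X\preceq2\kappa H'(\kappa)Y=\operatorname{diag}\Big(\frac{2\kappa\phi_k}{p_k(\kappa)}\Big)X' .
$$

By (3), $p_k(\kappa)=2\kappa\phi_k+\chi/\gamma_d^2$. If $\chi\ge0$, this yields $X\preceq X'/\theta$. If $\chi<0$, then $\theta=1$, and $p_k(\kappa)>\kappa\phi_k$ yields $X\preceq2X'$. This proves Item 1 and the sufficiency in Item 2.

Now let $\chi\ne0$. Choose a complete undirected graph $L'$ with positive weights that are not all equal, scaled so that $\gamma_p\psi_1\ge\chi$. Then $\delta=\ell_m-\ell_1>0$. Put

$$
Y=\operatorname{diag}\big(1/(2\alpha_k)\big),\qquad J=\varepsilon(u_1u_m^\top-u_mu_1^\top),\qquad L=L'+Q^\top JY^{-1}Q .
$$

For small $\varepsilon$, $L$ is a digraph Laplacian with counterpart $L'$. To first order in $\varepsilon$, the only nonzero entries of $\Delta$ are

$$
\Delta_{1m}=-\frac{2\varepsilon\alpha_m}{\delta}\Big(\frac1{p_1}-\frac1{p_m}\Big),\qquad \Delta_{m1}=\frac{2\varepsilon\alpha_1}{\delta}\Big(\frac1{p_1}-\frac1{p_m}\Big).
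$$

By [1, Corollary 4], the $\mathcal H_2$ inner product of $1/p_1$ and $1/p_m$ is

$$
g=\frac{\phi_1+\phi_m}{(\phi_1+\phi_m)(\alpha_1\phi_m+\alpha_m\phi_1)+(\alpha_1-\alpha_m)^2}>0 .
$$

The diagonal entries of $X-X'$ are thus $O(\varepsilon^2)$, whereas

$$
(X-X')_{1m}=\frac{2\varepsilon}{\delta}\Big(\frac1{2\phi_1}+\frac1{2\phi_m}-(\alpha_1+\alpha_m)g\Big)+O(\varepsilon^2)=\frac{\varepsilon\chi\delta g}{\phi_1\phi_m}+O(\varepsilon^2).
$$

For small $\varepsilon\neq0$, one of the outputs $C=(u_1\pm u_m)^\top Q$ therefore has $\|T\|^2>\|T'\|^2$. ∎

For $k_p=0$, the directed effective resistance of [6, Definition 2] is

$$
\mathcal R_{ij}=(\mathbf e_i-\mathbf e_j)^\top Q^\top\bar L'^{-1}Q(\mathbf e_i-\mathbf e_j),
$$

where $\mathbf e_i$ are the standard basis vectors. The Kirchhoff index is $K_f=\sum_{i<j}\mathcal R_{ij}=n\sum_k1/\ell_k$.

**Corollary 1 (Effective Resistance Bounds).** *Let $k_p=0$ and $\gamma_p\le\gamma_dk_d$. On every digraph, $E[P_{dav}]\le K_f/(2n\gamma_pk_d)$, and the output $x_i-x_j$ has $\|T\|^2\le\mathcal R_{ij}/(\gamma_pk_d)$.*

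*Proof.* Here $\chi\le0$ and $X'\preceq\bar L'^{-1}/(2\gamma_pk_d)$. Apply Item 2 of Theorem 2 and Item 1 of Theorem 4. ∎

### B. Arbitrary Inputs and the Hermitian Part

We finally allow any input covariance and compare with the Hermitian part, as in [1]. Let

$$
h(\eta)=\frac1{2(k_p+\gamma_p\eta)(k_d+\gamma_d\eta)} .
$$

This function is convex and decreasing where both factors are positive. Let $\mu_k^\downarrow$ and $\sigma_k^\downarrow$ be the eigenvalues of $M$ and $Q\Sigma_0Q^\top$ in nonincreasing order.

**Theorem 5 (All Outputs and Input Covariances).** *Suppose that $k_p+\gamma_p\eta_1>0$, which holds for every weight-balanced digraph, and that $\gamma_p\le\gamma_d(k_d+\gamma_d\eta_1)$. Then the network is stable, and for every $C$ and $\Sigma_0$,*

$$
E[P]\le\sum_{k=1}^m\mu_k^\downarrow\,\sigma_k^\downarrow\,h(\eta_k). \tag{14}
$$

*The network with $S$ in place of $\bar L$ attains equality when $M$ and $Q\Sigma_0Q^\top$ have the eigenvectors of $S$ in this order.*

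*Proof.* For a weight-balanced digraph, $Q^\top SQ=(L+L^\top)/2$ is the Laplacian of a connected undirected graph, so $\eta_1>0$. Stability follows from Lemma 1 and Proposition 1.

Let $\xi_1\ge\dots\ge\xi_m$ be the eigenvalues of $X$, with orthonormal eigenvectors $v_k$. Lemma 4 in the Appendix gives $\xi_k\le h(v_k^\top Sv_k)$. By Jensen's inequality and Ky Fan's maximum principle [10],

$$
\sum_{k\le q}\xi_k\le\sum_{k\le q}v_k^\top h(S)v_k\le\sum_{k\le q}h(\eta_k),\qquad q=1,\dots,m. \tag{15}
$$

Lemma 4 also applies to $\bar L^\top$, so the eigenvalues of $\int_0^\infty F^\top F\,dt$ obey the same bounds.

Let $y_k$ and $z_l$ be orthonormal eigenvectors of $M$ and $Q\Sigma_0Q^\top$ in the stated order, and put $t_{kl}=\int_0^\infty(y_k^\top Fz_l)^2dt$. Then $E[P]=\sum_{k,l}\mu_k^\downarrow\sigma_l^\downarrow t_{kl}$. Extending either index to its full range, and using the corresponding version of (15) with Ky Fan's principle, gives

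$$
\sum_{k\le q,\ l\le q'}t_{kl}\le\sum_{k\le\min(q,q')}h(\eta_k).
$$

Multiply by $(\mu_q^\downarrow-\mu_{q+1}^\downarrow)(\sigma_{q'}^\downarrow-\sigma_{q'+1}^\downarrow)\ge0$, where $\mu^\downarrow_{m+1}=\sigma^\downarrow_{m+1}=0$, and sum over $q$ and $q'$. This gives (14). The equality statement follows by diagonalizing $S$. ∎

For weight-balanced digraphs below the threshold, $E[P_{dav}]$ is therefore at most its value for $(L+L^\top)/2$. Remark 2 shows that this threshold cannot be raised either.

## VII. Conclusions

The comparison between directed and undirected double-integrator networks does not require a normal Laplacian. With the counterpart defined by a Lyapunov equation, the gap for modal outputs is a weighted sum of squares, and the position threshold of the normal case remains valid for the deviation from the average on every digraph. Two features of the normal case are lost. The velocity comparison needs a restriction on the gains, and the position comparison for all outputs holds without a constant factor only when $\chi=0$. We have not determined the best constant in Theorem 4, or the full set of gains for which Theorem 3 holds.

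## Appendix

### A. Lemma from Section V

The following is a form of the classical rearrangement inequality.

**Lemma 3.** *Let $e_{kl}\ge0$ satisfy $\sum_le_{kl}=\sum_le_{lk}$ for every $k$. If $a_k\ge0$ and $b_k$ are nonincreasing sequences, then $\sum_{k,l}e_{kl}\,a_k(b_k-b_l)\ge0$.*

*Proof.* The sequence $a$ is a nonnegative combination of indicators of sets $\{1,\dots,q\}$, so we may assume that it is one of them. Put $b_k^+=\max(b_k,b_q)$. Then $a_k(b_k-b_l)\ge b_k^+-b_l^+$ for all $k,l$. The hypothesis on $e$ gives $\sum_{k,l}e_{kl}(b_k^+-b_l^+)=0$. ∎

### B. Lemma from Subsection VI-B

It is standard that a solution of $DV+VD^\top=I$ has eigenvalue $1/(2v^\top Dv)$ along each of its unit eigenvectors $v$. The next lemma is a second-order analogue.

**Lemma 4.** *Let $\bar L$ be any real matrix for which $H$ is stable and the two inequalities in the hypothesis of Theorem 5 hold. If $Xv=\xi v$ with $v$ a real unit vector, then $\xi\le h(v^\top Sv)$.*

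*Proof.* Put $\kappa=\gamma_p/\gamma_d$, $c=\chi/\gamma_d^2$ and $B=D-\kappa I$. Then $K=\kappa B+cI$, $B+B^\top\succeq0$ and $K+K^\top\succ0$. Call a matrix *accretive* if its symmetric part is positive semidefinite.

*Step 1: matrix identities.* By (2), $V=DW+KX=XK^\top-WD^\top$. Substituting both forms into the last equation of (2) gives

$$
I=DXK^\top+KXD^\top-\kappa(DW-WD^\top).
$$

Eliminate $WD^\top=XK^\top-KX-DW$, and put $U=XB^\top-W$. This yields

$$
2\kappa DU+c(DX+XD^\top)=I,\qquad U+U^\top=BX+XB^\top. \tag{16}
$$

Since $B$ commutes with $F(t)$,

$$
BX+XB^\top=\int_0^\infty F(B+B^\top)F^\top dt\succeq0 .
$$

Hence $U^\top$ and $XD^\top$ are accretive. By (16), $DU$ is symmetric, and thus so is $\Omega=UD^{-\top}$. Moreover, $D\Omega+\Omega D^\top=U^\top+U\succeq0$, and $-D$ is Hurwitz. It follows that $\Omega\succeq0$ and

$$
DU=U^\top D^\top=D\Omega D^\top\succeq0. \tag{17}
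$$

*Step 2: a scalar parameter.* We have $\xi>0$, because $\dot F(0)=I$. The function $b\mapsto2(b+\kappa)(\kappa b+c)$ increases from $0$ to $\infty$ on the interval $b>\max(-\kappa,-c/\kappa)$. This interval contains $v^\top Bv$, where the function equals $1/h(v^\top Sv)$. Let $b$ be the point where it equals $1/\xi$. It suffices to prove $v^\top Bv\le b$.

We claim that $b\ge0$. This is clear if $c\le0$. If $c>0$, then (16) and (17) give $1\ge2c\xi\,v^\top Dv\ge2c\kappa\xi$, which implies the claim. Set $d=b+\kappa$ and $\beta=2\kappa b+c>0$.

*Step 3: evaluation on the eigenvector.* Define

$$
a=(D-dI)v,\qquad y=(D^\top-dI)v,\qquad z=Uv-b\xi v .
$$

Apply the first identity of (16) to $v$. Since $2\xi d(\kappa b+c)=1$, we get

$$
2\kappa Dz+\beta\xi a+cXy=0. \tag{18}
$$

The second identity of (16) and the equality $DU=U^\top D^\top$, applied to $v$, give respectively

$$
U^\top v-b\xi v=\xi a+Xy-z,\qquad d\,(U^\top v-b\xi v)=Dz+b\xi a-U^\top y .
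$$

Together they imply $\kappa\xi a=(D+dI)z-(U^\top+dX)y$. Substituting this into (18), and using $\beta d-c\kappa=b(\beta+2\kappa^2)$, we obtain $\Phi z=\Xi y$, where

$$
\Phi=(\beta+2\kappa^2)D+\beta dI,\qquad \Xi=\beta U^\top+b(\beta+2\kappa^2)X .
$$

The matrix $\Phi$ is invertible, since its symmetric part is positive definite. The matrix $\Xi\Phi^\top$ is a nonnegative combination of $U^\top D^\top$, $U^\top$, $XD^\top$ and $X$, so it is accretive by Step 1. With $\tilde y=\Phi^{-\top}y$, it follows that

$$
y^\top z=\tilde y^\top\,\Xi\Phi^\top\tilde y\ge0 .
$$

Finally, put $\tau=v^\top Bv-b$. Then $v^\top a=v^\top y=\tau$, $v^\top z=\xi\tau$ and $v^\top D=y^\top+dv^\top$. Multiplying (18) by $v^\top$ gives

$$
2\kappa\,y^\top z+(2\kappa d+\beta+c)\,\xi\tau=0 .
$$

Since $\beta+c=2(\kappa b+c)>0$, we conclude that $\tau\le0$. ∎
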